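# ANCHORS FOR SEGMENTS: A DIMENSION-FREE EXCHANGE RATE FOR RAY COVERS OF DISJOINT CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ray-based solver reaches its feasible set from $A$ interior anchors, using the first $K$ feasible segments of each ray. On a union of $C$ disjoint convex bodies, the budgets $(A,K)=(C,1)$ and $(1,C)$ always suffice. We ask how the two resources trade between these extremes, and prove that the worst-case rate is quasi-polynomial in $C/K$. In every dimension, $\exp(O(\log^3(2C/K)))$ anchors suffice, with no assumption on the shapes of the bodies or the gaps between them. Thus, if a ray may pass through one percent of the bodies, an absolute constant number of anchors covers the union. No polynomial bound holds: there are unions of disjoint axis-parallel boxes that need $\exp(\Omega(\log^2(C/K)))$ anchors. In dimension $(1+o(1))\log_2C$, even $K=C^{0.99}$ segments can leave $(1-o(1))C$ anchors necessary. For balls the rate is linear. A one-pass rule that turns unreachable training labels into anchors attains the upper bounds and has a distribution-free coverage guarantee. The exact power of the logarithm, between two and three, remains open.

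## 1 INTRODUCTION

A ray parametrisation has two ways to enter a new component of its feasible set. It can place an anchor there, or it can let an existing ray leave the set and come back. The PRISM paper (Anonymous, 2027) formalises these options as $(A,K)$-*star-coverability*. Its separation theorem concerns a single anchor, and it observes that two disjoint disks admit both $(2,1)$ and $(1,2)$. That example raises a question: *on a union of $C$ disjoint convex bodies, how many anchors can $K$ segments replace?*

Two guesses are natural. A row of balls suggests that about $C/K$ anchors are enough. Partition arguments from computational geometry suggest a power of $C/K$ that grows with the dimension, leaving no useful bound when the dimension is large. We show that the worst case lies strictly between these guesses.

**Contributions.**

**(i) A dimension-free upper bound.** Suppose every line segment between two of $N$ points meets more than $K$ of the bodies. Then $N\le\exp(O(\log^3(2C/K)))$, and the same number of anchors covers the union (Thm. 4.1). We know of no earlier bound of any size that depends on $C/K$ alone.

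**(ii) A superpolynomial lower bound.** We construct $2^{O(k)}$ bundles of $K$ boxes each, together with $2^{k^2}$ targets, so that no anchor reaches two targets (Thm. 4.2). In the worst case, segments therefore start to replace a constant fraction of the anchors only at $K=C^{1-o(1)}$ (Cor. 5.1).

**(iii) Anchors from data.** One pass over the training labels finds a bank within the upper bound and controls the label mass it misses (Thm. 4.3). For balls, the same rule uses at most $2C/K$ anchors (Prop. 5.2).

## 2 RELATED WORK

**Seeing through obstacles.** Fulek et al. (2009) show that, for $C$ disjoint compact convex sets in $\mathbb R^d$, there is a point from which every ray meets at most $(dC+1)/(d+1)$ of them. Several viewpoints are studied under the name $k$-modem illumination (Aichholzer et al., 2009). For planar $n$-gons, Duque & Hidalgo-Toscano (2014) show that $O(n/k)$ modems suffice. Their tool is a cutting, and cuttings of hyperplane arrangements have size exponential in the dimension (Chazelle & Friedman, 1990). For arbitrary convex sets, even a bound independent of their number is not automatic: weak $\varepsilon$-nets of lines fail to exist already in $\mathbb R^3$ (Cheong et al., 2022). The dimension-free theorems of Adiprasito et al. (2020) and Alon et al. (2026) allow a metric error or margin. Ours needs neither.

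**Quasi-polynomial bounds, and the step beyond bicliques.** Our upper bound reduces to covering a complete graph by $m$ graphs, any two of which have disjoint vertex covers. If these graphs are bicliques, they define a partial concept class of VC dimension at most one. A bound $m^{O(\log m)}$ then follows from Alon et al. (2021), in the spirit of Yannakakis (1991). The pairs of points whose segment meets given convex bodies need not form a biclique, and Lemma A.1 handles arbitrary graphs. Its proof borrows ideas from sifting (Kelley & Meka, 2023), direct-product testing (Impagliazzo et al., 2012), correlation rounding (Barak et al., 2011) and boosting (Freund & Schapire, 1997).

**Hiding many points behind few obstacles.** Seidel's polyhedron nearly encloses many cells with few disjoint rods (O'Rourke, 1987). Our lower bound has the same aim. Its combinatorial input is the set-pair system of Pabbaraju (2026), which sharpened the unambiguous DNFs of Balodis et al. (2021). We use the random-prefix form that appears in Ambainis et al. (2026). What we add is a realisation by disjoint boxes that defeats every anchor position, including positions inside the obstacles.

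## 3 METHOD

**Problem setting.** A *body* is a compact convex subset of $\mathbb R^d$ with nonempty interior. Let $Y=Y_1\sqcup\dots\sqcup Y_C$ be a union of pairwise disjoint bodies, let $1\le K\le C$ be an integer, and put $r:=C/K$. For $a,y\in\mathbb R^d$ define
$$s_a(y):=\#\{j:[a,y]\cap Y_j\neq\emptyset\}.$$
Each body meets a ray in at most one closed interval, and these intervals are disjoint. For $a\in\operatorname{int}Y$ and $y\in Y$, the number $s_a(y)$ is therefore the segment number of Anonymous (2027, Def. 3.1), tangencies included.

**Definition 3.1** (Star-coverability; worst-case anchor count)**.** Put $\operatorname{Star}_K(a):=\{y\in Y:s_a(y)\le K\}$. The set $Y$ is $(A,K)$-*star-coverable* if it is a union of $A$ such stars with anchors in $\operatorname{int}Y$. Let $A^*(C,K)$ be the least $A$ that works for every union of $C$ disjoint bodies in every dimension.

One anchor per body gives $A^*(C,K)\le C$.

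### 3.1 Hidden Sets and the Promotion Rule

**Definition 3.2** (Hidden set)**.** A set $X\subset\mathbb R^d$ is $K$-*hidden* if $s_x(x')>K$ for all distinct $x,x'\in X$.

Fix $\rho>0$ so small that the closed $\rho$-neighbourhoods of the bodies are pairwise disjoint. The *promotion rule* starts with an empty bank and reads labels $y_1,y_2,\ldots\in Y$. Whenever a label lies in no current star, it adds an anchor in $\operatorname{int}Y$ within distance $\rho$ of that label, chosen measurably. An interior label can serve as its own anchor. This is an analogue of Hart's (1968) condensing rule. No bound below depends on $\rho$.

### 3.2 Separated Covers

The upper bound uses one geometric fact: a segment that meets a body has an endpoint in every halfspace containing that body. The next definition records what this fact leaves once the ambient space is forgotten.

**Definition 3.3** (Separated cover)**.** Graphs $G_1,\dots,G_m$ on a finite set $X$ form a *separated cover* if every two distinct points are adjacent in some $G_w$, and for each ordered pair $(b,w)\in[m]^2$, including $b=w$, there is a set $S_{b,w}\subseteq X$ such that

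- **(S1)** every edge of $G_b$ has an endpoint in $S_{b,w}$;
- **(S2)** every edge of $G_w$ has an endpoint outside $S_{b,w}$.

We prove that this forces $\ln|X|=O(\ln^3(2m))$ (Lemma A.2). Each point carries a weight for each graph and samples graph indices in proportion to its weights. Condition (S1) yields an index $b$ and a large class of points that tend to lie in $S_{b,w}$ for a constant share of the sampled indices $w$. Condition (S2) then allows their total weight to be cut by a constant factor. Each round costs a factor $\exp(O(\ln^2(2m)))$ in the number of points. After $O(\ln(2m))$ rounds, too little weight remains to support an edge.

## 4 THEORY

**Notation.** The symbols $c_0,c_1,c_2$ denote positive absolute constants, and
$$Q(r):=\exp\big(c_1\ln^3(2r)\big).$$

**Theorem 4.1** (Dimension-free ray covers)**.** *There is a constant $c_1$ such that the following hold for every $d$, every union $Y$ of $C$ disjoint bodies in $\mathbb R^d$, and every $1\le K\le C$.*

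***(i)*** *Every $K$-hidden set has at most $Q(C/K)$ points.*

***(ii)*** *On any sequence of labels, the promotion rule adds at most $Q(C/K)$ anchors. Consequently $A^*(C,K)\le Q(C/K)$.* (Proof: App. A.1.)

Applied to a maximal hidden set, Part (i) also gives a several-viewpoint counterpart of the theorem of Fulek et al. There are at most $Q(C/K)$ points such that every point of $\mathbb R^d$ is joined to one of them by a segment meeting at most $K$ bodies.

**Theorem 4.2** (No polynomial exchange rate)**.** *Let $k,K\ge1$ and $C>2^{101k}K$ be integers, and put*
$$n:=\min\{2^{k^2},\ C-2^{101k}K\}.$$
*There are a union $Y$ of $C$ disjoint axis-parallel boxes in $\mathbb R^{k^2}$ and $n$ targets in $\operatorname{int}Y$ such that every $\operatorname{Star}_K(a)$ with $a\in Y$ contains at most one target. In particular $A^*(C,K)\ge n$.* (Proof: App. A.2.)

For $r\ge2^{202}$, take $k=\lfloor(\log_2r)/202\rfloor$, so that $2^{101k}K\le C/\sqrt r$. The two theorems give
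$$\min\big\{(1-r^{-1/2})\,C,\ e^{c_2\ln^2r}\big\}\ \le\ A^*(C,K)\ \le\ \min\big\{C,\ e^{c_1\ln^3(2r)}\big\}.\tag{1}$$
If the optima of a parametric problem are uniform on the targets of Thm. 4.2, a fixed bank of $A$ anchors misses mass at least $1-A/n$, whatever the network weights.

**Theorem 4.3** (Coverage from one pass)**.** *Run the promotion rule on $n$ independent labels from any distribution on $Y$. Let $u_n$ be the mass that the resulting bank cannot reach. With probability at least $1-\delta$,*
$$u_n\le\frac{2\,\big(Q(C/K)+\ln(1/\delta)\big)}{n}.$$
(Proof: App. A.3.)

This follows from Thm. 4.1(ii) by a standard online-to-batch argument (cf. Littlestone, 1989). It needs no held-out split, and it bounds in advance how many labels suffice.

## 5 CONSEQUENCES

### 5.1 Threshold: When Do Segments Start to Replace Anchors?

**Corollary 5.1.** *Let $C\ge2$ and $k:=\lceil\sqrt{\log_2C}\,\rceil$.*

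***(i)*** *If $K\le2^{-102k}C$, some union of $C$ disjoint boxes in $\mathbb R^{k^2}$ needs at least $(1-2^{-k})C$ anchors.*

***(ii)*** *If $K\ge2C\exp\big(-(\ln C/(2c_1))^{1/3}\big)$, then $A^*(C,K)\le\sqrt C$.*

Part (i) is Thm. 4.2, since $2^{k^2}\ge C$. Part (ii) is Thm. 4.1(ii). For large $C$, therefore, $C^{0.99}$ segments may save only a vanishing fraction of the anchors, while $\lceil C/\ln C\rceil$ segments always reduce their number to $\exp(O((\ln\ln C)^3))$.

### 5.2 Shape: Do Ball Benchmarks Show the Worst Case?

Several of the disconnected benchmarks of Anonymous (2027) are unions of disks or balls. An elementary argument with power distances (Aurenhammer, 1987) shows that such sets never exhibit the behaviour of Thm. 4.2.

**Proposition 5.2** (Balls)**.** *For $C$ disjoint Euclidean balls, with any radii and in any dimension, Thms. 4.1 and 4.3 hold with $C/\lceil K/2\rceil$ in place of $Q(C/K)$. In every dimension, some such union needs at least $C/(2K-1)$ anchors.* (Proof: App. A.4.)

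## 6 DISCUSSION AND LIMITATIONS

**Candidate slots.** A budget $(A,K)$ uses $AK$ candidate slots per direction head. Both extreme budgets use $C$ slots, and for balls every $K$ admits a cover with at most $2C$ slots. For boxes, Cor. 5.1(i) shows that fixing an intermediate $K$ can force $C^{2-o(1)}$ slots.

**Limitations.** We have not determined the power of the logarithm in Eq. 1. The constants are very large and have not been optimised, so the general bounds say nothing useful at benchmark sizes. The proofs require disjoint convex components and a fixed feasible set. They concern reachability and do not bound the error of a trained network.

**Conclusion.** On disjoint convex components, the number of anchors needed is bounded by a function of $C/K$ alone. The best such function grows faster than every polynomial and at most quasi-polynomially.

## AI USE STATEMENT

A large language model developed and wrote this paper, including its proofs.

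## REPRODUCIBILITY STATEMENT

There are no experiments. App. A contains all proofs, including a proof of the version of Pabbaraju's set-pair system that we use.

## A PROOFS

### A.1 Proof of Theorem 4.1

Fix a separated cover $G_1,\dots,G_m$ of $X$. A *weighting* is a family of functions $h_w:X\to(0,\infty)$, $w\in[m]$, such that
$$h_w(x)\,h_w(x')\ge1\qquad\text{for every edge }xx'\text{ of }G_w.$$
Its *load* at $x$ is $H(x):=\sum_wh_w(x)$. Separated covers and weightings restrict to subsets of $X$. Put
$$\ell:=\ln(2m),\qquad t:=\lceil1000\,\ell\rceil,\qquad L:=10^7,\qquad M:=20000\,(8m)^{(L+1)t}.$$
Then $\ln M=O(\ell^2)$.

**Lemma A.1** (Load reduction)**.** *Suppose $|X|\ge M$. For every weighting with load $H$, there is a weighting with load $H'$ such that $H'(x)\le(1-\frac1{400})H(x)$ for at least $|X|/M$ points $x$.*

*Proof.* Draw $y$ uniformly from $X$. Given $y$, draw $W_1,W_2,\ldots\in[m]$ independently, with
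$$\mathbb P(W_i=w\mid y)=h_w(y)/H(y).$$
Write $W_{\le T}:=(W_1,\dots,W_T)$.

**Step 1 (a frequently used graph).** Let $y'$ be a conditionally independent copy of $y$ given $W_{\le t}$. Then
$$\mathbb P(y=y')\le\sum_{\mathbf w\in[m]^t}\max_x\,\mathbb P(y=x,\ W_{\le t}=\mathbf w)\le\frac{m^t}{|X|}\le\frac12.$$
Distinct points are adjacent in some graph, so there is an index $b$ with $\mathbb P(yy'\in G_b)\ge1/(2m)$. Fix this $b$, and define
$$\xi_i:=\mathbf 1\{y\in S_{b,W_i}\},\qquad\xi_i':=\mathbf 1\{y'\in S_{b,W_i}\}.$$
By (S1), the event $yy'\in G_b$ implies $\xi_i+\xi_i'\ge1$ for all $i\le t$.

**Step 2 (a weighted collision probability).** Put $\omega(0):=\frac45$ and $\omega(1):=\frac94$, and let $\omega(\pi):=\prod_i\omega(\pi_i)$ for a bit string $\pi$. For $0\le j\le T$, define
$$Z(j,T):=\mathbb E\sum_{\pi\in\{0,1\}^j}\omega(\pi)\,\mathbb P(\xi_{\le j}=\pi\mid W_{\le T})^2.$$
We have $Z(0,T)=1$, and $Z(j,T)$ is nondecreasing in $T$ by conditional Jensen. Splitting a string by its last bit gives $Z(j+1,T)\le\frac94Z(j,T)$ for $j<T$. Since $\sum_\pi1/\omega(\pi)=(61/36)^j$, Cauchy–Schwarz gives the lower bound in
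$$(36/61)^j\le Z(j,T)\le(9/4)^j.\tag{2}$$
The ratio of these two bounds is $(61/16)^j\le4^j$.

Let $J:=\begin{pmatrix}0&1\\1&1\end{pmatrix}$ and $D:=\operatorname{diag}(\frac45,\frac94)$, both indexed by $\{0,1\}$. The symmetric matrix $D^{-1/2}JD^{-1/2}$ has eigenvalues $1$ and $-\frac59$. Its tensor powers thus have norm one, so $v^\top J^{\otimes t}v\le v^\top D^{\otimes t}v$ for every $v$.

Take $v$ to be the conditional law of $\xi_{\le t}$ given $W_{\le t}$. Then $v^\top J^{\otimes t}v$ is the conditional probability that $\xi_i+\xi_i'\ge1$ for all $i\le t$. Taking expectations and using Step 1,
$$Z(t,T)\ge Z(t,t)\ge\frac1{2m}\qquad\text{for all }T\ge t.\tag{3}$$

**Step 3 (a stable pair of indices).** On the grid $0\le j<t$, $\ t\le T<(L+1)t$, define
$$\alpha:=\frac{Z(j,T+1)}{Z(j,T)}\ge1,\qquad\beta:=\frac{Z(j+1,T+1)}{Z(j,T+1)}\le\frac94.$$
For fixed $j$, the sum of $\ln\alpha$ over $T$ telescopes and is at most $t\ln4$ by Eq. 2. The grid average of $\ln\alpha$ is therefore at most $(\ln4)/L$. By Markov's inequality, $\alpha>1+10^{-4}$ on less than a $0.002$ fraction of the grid.

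For fixed $T$, the sum of $\ln\beta$ over $j$ equals $\ln Z(t,T+1)$, which is at least $-\ell$ by Eq. 3. The grid average of $\ln\beta$ is therefore at least $-0.001$. Let $f$ be the fraction of the grid where $\beta\ge0.99$. Since $\ln\beta<1$ everywhere and $\ln0.99<-0.01$, we have $-0.001\le f-0.01(1-f)$. Hence $f>0.008$.

We can therefore fix a grid point $(j,T)$ with
$$1\le\alpha\le1+10^{-4},\qquad\beta\ge0.99.\tag{4}$$

**Step 4 (the next bit is biased).** A *cell* is an event $\Pi=\{W_{\le T}=\mathbf w,\ \xi_{\le j}=\pi\}$ of positive probability. Define a probability distribution on cells by
$$\nu(\Pi):=\frac{\mathbb P(\mathbf w)\,\omega(\pi)\,\mathbb P(\pi\mid\mathbf w)^2}{Z(j,T)}.$$
For a given cell and $e\in\{0,1\}$, put
$$q(w):=\mathbb P(W_{T+1}=w\mid W_{\le T}=\mathbf w),\qquad p_e(w):=\mathbb P(W_{T+1}=w,\ \xi_{T+1}=e\mid\Pi).$$
Here $q>0$ because all weights are positive. Let $p:=p_0+p_1$ and $\theta_w:=p_1(w)/p(w)$. Bayes' rule gives
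$$\mathbb P\big(\xi_{\le j}=\pi,\ \xi_{T+1}=e\ \big|\ W_{\le T+1}=(\mathbf w,w)\big)=\mathbb P(\pi\mid\mathbf w)\,\frac{p_e(w)}{q(w)}.$$
The pairs $(W_i,\xi_i)$ are exchangeable, so $\xi_{T+1}$ may replace $\xi_{j+1}$ in the definition of $Z(j+1,T+1)$. With $\varphi(\theta):=\frac45(1-\theta)^2+\frac94\theta^2$, we obtain
$$\alpha=\mathbb E_\nu\sum_w\frac{p(w)^2}{q(w)},\qquad\alpha\beta=\mathbb E_\nu\sum_w\frac{p(w)^2}{q(w)}\,\varphi(\theta_w).\tag{5}$$

Put $\gamma(\theta):=\max\{0,\ \frac\theta4-\frac{1-\theta}3\}$. On $[0,1]$ we have $0\le\varphi\le\frac94$ and $\varphi\le0.9+6\gamma$. To check the last inequality, note that $\varphi$ is convex and $\gamma$ is affine on $[0,\frac47]$ and on $[\frac47,1]$. At $\theta=0,\frac47,1$, the values of $\varphi$ are $\frac45,\frac{216}{245},\frac94$, while those of $0.9+6\gamma$ are $0.9,\ 0.9,\ 2.4$.

For each cell define its *gain* $g$ and a number $\chi\ge0$ by
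$$g:=\sum_wp(w)\,\gamma(\theta_w)\in[0,\tfrac14],\qquad\chi^2:=\sum_w\frac{(p(w)-q(w))^2}{q(w)}=\sum_w\frac{p(w)^2}{q(w)}-1.$$
Using $p\le|p-q|+q$ and Cauchy–Schwarz,
$$\sum_w\Big|\frac{p(w)^2}{q(w)}-p(w)\Big|\le\chi^2+\sum_w|p(w)-q(w)|\le\chi^2+\chi.$$
By Eqs. 4 and 5, $\mathbb E_\nu\chi^2\le10^{-4}$, and hence $\mathbb E_\nu\chi\le10^{-2}$. Therefore
$$0.99\le\alpha\beta\le0.9+6\,\mathbb E_\nu g+\tfrac94\big(10^{-4}+10^{-2}\big),$$
which gives $\mathbb E_\nu g\ge\frac1{100}$.

**Step 5 (a large cell with gain).** Since $g\le\frac14$, the cells with $g\ge\frac1{200}$ have $\nu$-mass at least $\frac1{50}$. There are at most $m^T2^j$ cells. Moreover $\nu(\Pi)\le4^j\,\mathbb P(\Pi)$, by $\omega(\pi)\le(9/4)^j$ and Eq. 2. We can thus fix a cell $\Pi$ with
$$g\ge\frac1{200},\qquad\mathbb P(\Pi)\ge\frac1{50\,m^T8^j}\ge\frac{400}M.$$

**Step 6 (reweighting).** For each $w$ with $\gamma(\theta_w)>0$ in this cell, define
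$$h_w'(x):=\begin{cases}\frac34h_w(x),&x\in S_{b,w},\\[2pt]\frac43h_w(x),&x\notin S_{b,w}.\end{cases}$$
For all other $w$, put $h'_w:=h_w$. By (S2), the product of the two multipliers on an edge of $G_w$ is at least one. So $h'$ is a weighting.

Given $y$ and $\Pi$, the index $W_{T+1}$ still has law $h_w(y)/H(y)$. Hence
$$\mathbb E\Big[\frac{H'(y)}{H(y)}\ \Big|\ \Pi\Big]=1-\sum_{w:\ \gamma(\theta_w)>0}\Big(\frac{p_1(w)}4-\frac{p_0(w)}3\Big)=1-g\le1-\frac1{200}.$$
Let $X':=\{x:H'(x)\le(1-\frac1{400})H(x)\}$. Markov's inequality gives $\mathbb P(y\in X'\mid\Pi)\ge\frac1{400}$. Since $y$ is uniform, $|X'|/|X|\ge\mathbb P(\Pi)/400\ge1/M$. □

**Lemma A.2** (Size of a separated cover)**.** *If $X$ has a separated cover by $m$ graphs, then $\ln|X|\le c_0\ln^3(2m)$.*

*Proof.* Let $n:=\lceil400\ell\rceil$ and suppose $|X|\ge2M^n$. Start with $h_w\equiv1$, which has load $m$. Apply Lemma A.1 $n$ times, each time restricting to the set $X'$. At least two points $x,x'$ survive, and each has load at most $me^{-n/400}\le\frac12$. They are adjacent in some $G_w$, so $1\le h_w(x)h_w(x')\le\frac14$, a contradiction. Hence $\ln|X|<\ln2+n\ln M=O(\ell^3)$. □

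**Part (i).** It suffices to treat a finite $K$-hidden set $X$ with $N:=|X|\ge3$. Then $C\ge K+1\ge2$. A segment between two points of $X$ meets both members of a uniformly random pair of distinct bodies with probability at least
$$\frac{(K+1)K}{C(C-1)}\ge\frac1{r^2}.$$
Draw $m:=\lceil2r^2\ln N\rceil$ such pairs independently. Let $G_w$ join $x$ and $x'$ when $[x,x']$ meets both bodies of pair $w$. Since $\binom N2e^{-m/r^2}<1$, some outcome makes every two points adjacent in some $G_w$. Fix that outcome.

For each $(b,w)$, choose a body $B$ from pair $b$ and a different body $B'$ from pair $w$. This is possible even when the pairs coincide. Take a closed halfspace that contains $B$ and misses $B'$, and let $S_{b,w}$ be its intersection with $X$. The halfspace and its complement are both convex. A segment meeting $B$ therefore has an endpoint in the halfspace, and a segment meeting $B'$ has an endpoint outside it. This proves (S1) and (S2).

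Since $2m\le6r^2\ln N\le(2r)^3\ln N$, Lemma A.2 gives
$$\ln N\le c_0\big(3\ln(2r)+\ln\ln N\big)^3\le108c_0\ln^3(2r)+4c_0(\ln\ln N)^3.$$
If $N$ exceeds an absolute constant, the last term is at most $\frac12\ln N$, so $\ln N\le216c_0\ln^3(2r)$. Smaller $N$ are absorbed into $c_1$, because $\ln(2r)\ge\ln2$. □

**Part (ii).** Suppose a label $y$ is promoted to an anchor $a'$, and let $a$ be an earlier anchor. The segment $[a,y]$ meets more than $K$ bodies, and each of its points is within distance $\rho$ of $[a,a']$. So $[a,a']$ meets more than $K$ of the closed $\rho$-neighbourhoods; in particular $a\ne a'$. These neighbourhoods are $C$ disjoint bodies, and the bank is $K$-hidden with respect to them. Part (i) bounds its size.

To cover $Y$, feed the rule an uncovered point of $Y$ for as long as one exists. Every such point adds an anchor, so the process stops after at most $Q(r)$ steps. □

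### A.2 Proof of Theorem 4.2

Index the $d=k^2$ coordinates by $I:=[k]\times[k]$, viewed as rows and columns. A *type* is a pair $u=(i,P)$ with $i\in[k]$, $P\subseteq[k]$ and $|P|\ge k/4$. Put $N_u:=\{i\}\times P$. There are at most $k2^k$ types.

**Lemma A.3** (Set pairs; after Pabbaraju, 2026)**.** *There are sets $F_u$ with $N_u\subseteq F_u\subseteq I$ and $|F_u|\le17k$ such that any two types $u,u'$, equal or not, satisfy $N_u\cap F_{u'}\neq\emptyset$ or $N_{u'}\cap F_u\ne\emptyset$.*

*Proof.* For each unordered pair of distinct rows $\{i,i'\}$, draw an independent infinite sequence of independent uniform columns. For $u=(i,P)$, let $\ell_u(i')$ be the first position at which this sequence lies in $P$. Let $F_u$ consist of all of row $i$ and, in each other row $i'$, the columns in the first $\ell_u(i')$ positions.

Two types in the same row satisfy the intersection condition. For types $u,u'$ in different rows $i,i'$, suppose that $\ell_u(i')\le\ell_{u'}(i)$. The column at position $\ell_u(i')$, taken in row $i$, then lies in $N_u\cap F_{u'}$. The other case is symmetric.

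For fixed $u$, the variables $\ell_u(i')$ are independent and geometric with success probability $p\ge\frac14$. Thus $\mathbb E(8/7)^{\ell_u(i')}=8p/(8p-1)\le2$, and
$$\mathbb P\Big(\sum_{i'\ne i}\ell_u(i')>16k\Big)\le2^k(7/8)^{16k}\le4^{-k}.$$
Since $k2^k4^{-k}<1$, some outcome has $|F_u|\le17k$ for all $u$. □

**Step 1 (targets).** At most $2^d16^{d/2}=8^d$ words of $[16]^I$ agree with a given word in more than $d/2$ coordinates. Greedy selection therefore gives $2^d$ words, any two of which agree in at most $d/2$ coordinates. Take $n$ of them as targets.

Call a point $a$ *close* to a target $y$ if $|a_e-y_e|<\frac12$ for more than $3d/4$ coordinates $e$. Two targets close to the same point would agree in more than $d/2$ coordinates. So every point is close to at most one target.

**Step 2 (windows).** A *pattern* is a pair $(u,\sigma)$, where $u$ is a type and $\sigma\in\{-1,0,1\}^{F_u}$ is nonzero on every coordinate of $N_u$. Number the patterns $l=1,\dots,\Lambda$. Put $R_0:=2$, and for $j=0,\dots,17k$ define
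$$\Gamma_j:=2048R_j,\qquad\tau_{j,l}:=R_j\Gamma_j^{\,l},\qquad R_{j+1}:=\Gamma_j^{\Lambda+1}.$$
Let $\eta:=1/(4R_{17k+1})$, and define the *windows*
$$J_{j,l}:=\eta\,\big[\tau_{j,l}/R_j,\ 1024\,\tau_{j,l}\big]=\eta\,\big[\Gamma_j^{\,l},\ \tfrac12\Gamma_j^{\,l+1}\big].$$
For fixed $j$, they are pairwise disjoint and lie in $(\eta R_j,\eta R_{j+1})$. Hence all windows are pairwise disjoint and lie in $(\eta,\frac14)$.

**Step 3 (disjoint boxes).** For each $j$, each pattern $l=(u,\sigma)$ and each $v\in[16]^{F_u}$, let the *obstacle* $B(j,l,v)$ consist of the points $x\in[0,17]^I$ such that, for all $e\in F_u$,
$$\sigma_e(x_e-v_e)\in J_{j,l}\quad\text{if }\sigma_e\ne0,\qquad\qquad|x_e-v_e|\le\eta\quad\text{if }\sigma_e=0.$$
Each obstacle is an axis-parallel box with nonempty interior. Their number is at most
$$(17k+1)\cdot k2^k\cdot48^{17k}\le18k^2\,2^{96k}\le2^{101k}.$$
Around each target $y$, also place the cube $y+[-\eta,\eta]^I$. These cubes are pairwise disjoint. The remaining pairs of boxes are disjoint for the following reasons.

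- *Two obstacles with the same $(j,l)$ and different $v$.* In a coordinate where the two words differ, their points have different nearest integers.
- *Two obstacles with $(j,l)\ne(j',l')$.* By Lemma A.3, after exchanging them if necessary, there is a coordinate $e\in N_u\cap F_{u'}$. On the first obstacle, $\operatorname{dist}(x_e,\mathbb Z)\in J_{j,l}$. On the second, this distance lies in $J_{j',l'}\cup[0,\eta]$, which misses $J_{j,l}$.
- *An obstacle and a cube.* In any coordinate $e\in N_u$, the distance to $\mathbb Z$ exceeds $\eta$ on the obstacle and is at most $\eta$ on the cube.

**Step 4 (slicing).** For each type, fix a coordinate $e_u\in N_u$. For each obstacle, choose $K$ disjoint nondegenerate closed subintervals of $\eta[16\tau_{j,l},32\tau_{j,l}]\subset J_{j,l}$. Replace the obstacle by the $K$ *slices* in which $\sigma_{e_u}(x_{e_u}-v_{e_u})$ is confined to one of these subintervals.

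The slices and cubes number at most $2^{101k}K+n\le C$. If necessary, use more subintervals in one obstacle to make the total exactly $C$. Let $Y$ be the union of the slices and cubes.

**Step 5 (a segment crosses a whole bundle).** Let $a\in Y$, and let $y$ be a target to which $a$ is not close. Put $z:=a-y$, so that $|z_e|\le16$ for all $e$. At least $d/4$ coordinates have $|z_e|\ge\frac12$, and some row contains at least $k/4$ of them. They define a type $u$ with $|z_e|\ge\frac12$ on $N_u$.

The $17k+1$ open intervals $(1/R_{j+1},1/R_j)$ are disjoint, and $|F_u|\le17k$. So for some $j$, no $|z_e|$ with $e\in F_u$ lies in the $j$-th interval. For $e\in F_u$, put
$$\sigma_e:=\operatorname{sign}z_e\quad\text{if }|z_e|\ge1/R_j,\qquad\qquad\sigma_e:=0\quad\text{if }|z_e|\le1/R_{j+1}.$$
Since $R_j\ge2$, the pair $l=(u,\sigma)$ is a pattern. Write $\tau:=\tau_{j,l}$, and consider
$$x(\lambda):=y+\lambda\eta z,\qquad\tau\le\lambda\le64\tau.$$
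As $64\tau\eta<1$, these points lie on $[a,y]\subset[0,17]^I$. If $\sigma_e\ne0$, then $\lambda|z_e|\in[\tau/R_j,\,1024\tau]$. If $\sigma_e=0$, then $\lambda|z_e|\le64\tau/R_{j+1}\le1$. Hence $x(\lambda)\in B(j,l,y|_{F_u})$ throughout this range.

Finally, $\frac12\le|z_{e_u}|\le16$. As $\lambda$ increases from $\tau$ to $64\tau$, the quantity $\lambda|z_{e_u}|$ therefore takes every value in $[16\tau,32\tau]$. So $[a,y]$ meets every slice of this obstacle. It also meets the cube around $y$, which gives $s_a(y)\ge K+1$.

Thus $\operatorname{Star}_K(a)$ contains only targets to which $a$ is close. By Step 1 there is at most one. □

### A.3 Proof of Theorem 4.3

The bodies are compact, so each star is relatively open in $Y$ and hence measurable. Let $u_i$ be the unreachable mass after $i$ labels, and let $I_i$ indicate that label $i$ is promoted. The sequence $u_i$ is nonincreasing, and
$$\mathbb E\big[e^{-I_i}\mid y_1,\dots,y_{i-1}\big]=1-(1-e^{-1})\,u_{i-1}\le e^{-u_{i-1}/2}.$$
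Hence $\exp\big(\sum_{i\le n}(u_{i-1}/2-I_i)\big)$ has expectation at most one. By Markov's inequality and Thm. 4.1(ii), with probability at least $1-\delta$,
$$\frac{nu_n}2\le\frac12\sum_{i\le n}u_{i-1}\le\sum_{i\le n}I_i+\ln\frac1\delta\le Q(r)+\ln\frac1\delta.\qquad\square$$

### A.4 Proof of Proposition 5.2

**Upper bound.** Let $Y_j$ have centre $o_j$ and radius $\rho_j$, and put $P_j(x):=\|x-o_j\|^2-\rho_j^2$. For $i\ne j$, the function $P_j-P_i$ is affine and is negative on $Y_j$. Let $\kappa:=\lceil K/2\rceil$, and let $U(x)$ consist of $\kappa$ indices with the smallest values $P_j(x)$, breaking ties arbitrarily.

Suppose $i\in U(x)\cap U(x')$. If $[x,x']$ meets $Y_j$ with $j\ne i$, then $P_j<P_i$ at one of the endpoints, so $j\in U(x)\cup U(x')$. Therefore $s_x(x')\le2\kappa-1\le K$.

The points of a $K$-hidden set thus have pairwise disjoint sets $U(x)$, so there are at most $C/\kappa$ of them. Neighbourhoods of balls are balls, and the proofs of Thms. 4.1(ii) and 4.3 apply with this bound.

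**Lower bound.** Take unit balls centred at $(3j,0,\dots,0)$ for $j\in[C]$. A segment from $Y_i$ to $Y_j$ stays within distance one of the first axis, so it meets every ball between them. Each anchor therefore reaches points of at most $2K-1$ balls. □
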